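\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,d}
\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}

\begin{document}

\begin{center}
{\Large\bfseries A note on the local entropy of Wasserstein classes\\ closed under mixtures and barycenters\par}
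\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
The local entropy condition of Fr\'echet regression is known to fail in the quadratic Wasserstein space on a compact interval, even under two-sided density bounds. We ask whether it can be restored on a smaller class that is still closed under the two usual ways of averaging distributions, mixtures and barycenters. Either operation alone is compatible with the condition, exactly in finite dimension. The two together never are. In every closed class that has at least two elements and admits both operations, the entropy integral diverges like a negative power of the radius at a dense set of centers. No regularity is assumed. The power can be arbitrarily small. For densities between \(L\) and \(U\), the two operations preserve uniform H\"older smoothness of every order below \(\beta_*=(\sqrt U+\sqrt L)/(\sqrt U-\sqrt L)\), and in general of no order above it. The largest exponent of divergence that finitely many smooth distributions can generate lies between \(1/(2\beta_*+2)\) and \(1/(2\beta_*)\).
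\end{abstract}

\section{Introduction}

Samples whose elements are probability distributions arise in many fields, and the quadratic Wasserstein space is a standard setting for their analysis \citep{PanaretosZemel2020}. In Fr\'echet regression \citep{PetersenMuller2019,ChenMuller2022}, a response \(Y\) in a totally bounded metric space \((\M,d_\M)\) is related to a predictor \(X\) through
\[
m_\oplus(x):=\argmin_{y\in\M}\E(d_\M^2(Y,y)\mid X=x).
\]
Denote by \(B_\M(F,\delta)\) the open ball in \(\M\) with center \(F\) and radius \(\delta\). Denote by \(N(r,S,d_\M)\) the covering number of \(S\) by open balls of radius \(r\) with centers in \(S\), and put
\[
H_\M(F,\delta):=\int_0^1\sqrt{1+\log N(\delta\epsilon,B_\M(F,\delta),d_\M)}\dd\epsilon .
\]
Rates of convergence are usually derived from the following assumption.

\begin{condition}\label{con:A}
The center \(F=m_\oplus(x)\) satisfies \(H_\M(F,\delta)=O(1)\) as \(\delta\to0\).
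\end{condition}

\citet{PetersenMuller2026} verified Condition~\ref{con:A} on a finite-dimensional subset of the Wasserstein space. \citet{ImJeonPark2027} showed that it fails on the whole space, and also under two-sided Lipschitz bounds, with a lower bound of order \(\sqrt{\log(1/\delta)}\). \citet{ImJeon2026} then found the exact order \(\delta^{-1/2}\) on the whole space, at centers with an absolutely continuous component, and on the class of strictly increasing absolutely continuous distribution functions. These lower bounds modify the center on many short intervals, so they need a class that is known to contain such modifications.

This leaves room for a much smaller response space. A natural requirement is that the space be closed under averaging, and distributions are averaged in two ways \citep{Lichtendahl2013}. Pooling populations averages their distribution functions and gives a mixture. Taking a Fr\'echet mean averages their quantile functions and gives a barycenter. The whole space is closed under both operations, and so is the class of densities with fixed two-sided bounds. Can any class with this property satisfy Condition~\ref{con:A} at all of its points? The best candidates are the classes generated by just two distributions, which may be analytic.

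We prove that only singletons can. In every other closed class of this kind, \(H_\M(F,\delta)\) grows at least like a negative power of \(\delta\) at a dense set of centers. The reason is that the two operations, when alternated, create modifications on short intervals by themselves. Nothing stronger holds in general, since the power can be arbitrarily small. We show this by finding the exact H\"older order up to which the two operations preserve smoothness.

Several of our tools come from other subjects. The lower bound uses the ping-pong argument for groups of interval homeomorphisms \citep{Navas2011} and a selection argument in the spirit of \citet{Rosenthal1970}. Mixtures and barycenters act like parallel and series connections of conductors. Accordingly, our critical order plus one equals the critical integrability exponent in planar conductivity \citep{Astala1994,LeonettiNesi1997}. Our extremal construction is an analogue of the staircase laminates of \citet{Faraco2003}, and the matching bound uses a function that is concave in two senses, as in the method of \citet{Burkholder1984}.

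Section~\ref{sec:one} treats each operation separately. Section~\ref{sec:general} proves that every nontrivial class closed under both is a counterexample to Condition~\ref{con:A}. Section~\ref{sec:smooth} determines how smooth such a class can be, and Section~\ref{sec:discussion} describes consequences and remaining questions.

\section{One kind of convexity}\label{sec:one}

Let \(\W\) be the set of distribution functions of probability measures on \([0,1]\). Write \(F^{-1}(t):=\inf\{u:F(u)\ge t\}\), let \(\|\cdot\|_p\) be the norm of \(L^p(0,1)\), and put
\[
d_\W(F,G):=\|F^{-1}-G^{-1}\|_2 .
\]
This metric induces weak convergence and makes \(\W\) compact. Every \(\M\subset\W\) carries the metric \(d_\W\). For \(\lambda\in[0,1]\), define the mixture and the barycenter of \(G\) and \(F\) by
\[
\Mix_\lambda(G,F):=(1-\lambda)G+\lambda F,\qquad
\Bary_\lambda(G,F)^{-1}:=(1-\lambda)G^{-1}+\lambda F^{-1}.
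\]
Both operations are continuous. We call \(\M\) \emph{mixture convex} if it is closed under the first, \emph{geodesically convex} if it is closed under the second, and \emph{doubly convex} if it is closed under both.

\begin{proposition}\label{prop:one}
Let \(\M\subset\W\) be closed and mixture convex (respectively, geodesically convex). Let \(D\) be the affine dimension of its set of distribution functions (respectively, quantile functions). If \(D<\infty\), then \(H_\M(F,\delta)\le C\sqrt{1+D}\) for all \(F\in\M\) and \(\delta>0\), where \(C\) is universal. If \(D=\infty\), then \(H_\M(F,\delta)\to\infty\) as \(\delta\to0\) for all \(F\) in a dense subset of \(\M\).
\end{proposition}

\begin{proof}
Identify each element with its distribution function in the first case and with its quantile function in the second. Then \(\M\) is convex, and so is each function \(d_\W^2(F,\cdot)\). In the first case this follows by mixing optimal couplings.

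Suppose that \(D<\infty\). The ball \(K:=B_\M(F,\delta)\) is bounded and convex. Working in its affine hull and decreasing \(D\) if necessary, assume that \(K\subset\R^D\) has positive volume. The function \(z\mapsto\vol(K\cap(2z-K))\) vanishes outside \(K\) and has integral \(2^{-D}\vol(K)^2\). Hence, for some \(z\in K\), the symmetric convex set \(S:=(K-z)\cap(z-K)\) has volume at least \(2^{-D}\vol(K)\).

Let \(\lambda:=\epsilon^2/16\), and choose a maximal set \(\{y_j\}\subset K\) with \(y_i-y_j\notin\lambda S\) for \(i\ne j\). The sets \(y_j+\lambda S/2\) are disjoint and lie in a translate of \((1+\lambda/2)K\), so there are at most \((6/\lambda)^D\) of them. Every \(y\in K\) equals \(y_j+\lambda v\) for some \(j\) and \(v\in S\). The point
\[
(1-\lambda)y+\lambda z=(1-\lambda)y_j+\lambda\big(z+(1-\lambda)v\big)
\]
is at distance less than \(2\delta\sqrt\lambda\) from both \(y\) and \(y_j\), by convexity of the squared distance. Thus \(N(\delta\epsilon,K,d_\W)\le(96/\epsilon^2)^D\), which gives the first assertion.

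Suppose that \(D=\infty\). Take affinely independent \(G_1,G_2,\ldots\) in \(\M\). The points \(F=(1-\theta)G+\theta\sum_j2^{-j}G_j\), with \(G\in\M\) and \(0<\theta\le1\), form a dense subset of \(\M\). Fix such an \(F\) and \(n\ge2\). Then \(F+v\in\M\) for all small \(v\) in the span of \(G_2-G_1,\ldots,G_{n+1}-G_1\). For \(v\) in the unit sphere of this span, \(r\mapsto d_\W^2(F,F+rv)\) is convex and vanishes only at \(0\). So, for small \(\delta\), the ray in direction \(v\) has a unique point \(F_v\) at distance \(\delta/2\) from \(F\), and \(F_v\) is continuous in \(v\).

Since \(F\) is a convex combination of \(F_v\) and \(F_{-v}\), its quantile function lies between theirs. Therefore \(d_\W^2(F_v,F_{-v})\ge\delta^2/2\), and no ball of radius \(\delta/4\) contains both points. By the Lyusternik--Shnirel'man theorem \citep[Theorem~2.1.1]{Matousek2003}, if \(n\) open sets cover the unit sphere of \(\R^n\), then one of them contains an antipodal pair. Hence \(N(\delta/4,B_\M(F,\delta),d_\W)>n\) for all small \(\delta\). As \(n\) is arbitrary, the second assertion follows.
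\end{proof}

The finite-dimensional geodesic case is the usual volume bound; compare \citet{PetersenMuller2026}. The mixture case covers histograms with fixed bins and mixtures of finitely many arbitrary known components. For location mixtures in the Hellinger metric, see \citet{GassiatVanHandel2014}.

\section{General counterexample}\label{sec:general}

By Proposition~\ref{prop:one}, each kind of convexity admits many classes that satisfy Condition~\ref{con:A} everywhere. We now impose both.

\begin{proposition}\label{prop:general}
Let \(\M\subset\W\) be closed and doubly convex, with at least two elements. Then there exists \(\gamma>0\) such that
\[
\delta^\gamma H_\M(F,\delta)\to\infty\quad\text{as}\quad\delta\to0
\]
for all \(F\) in a dense subset of \(\M\). Moreover, the set of \(F\) with \(H_\M(F,\delta)=O(\delta^{-\gamma})\) is meager in \(\M\).
\end{proposition}

\begin{proof}
We claim that there exist \(\kappa\in(0,1]\) and \(\sigma>0\) with the following property. For every \(n\ge1\), there are \(2^n\) disjoint intervals \(I_j\) and \(2^n\) pairs \(A_j,\tilde A_j\in\M\) such that \(g_j:=A_j^{-1}-\tilde A_j^{-1}\) satisfies
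\begin{equation}\label{eq:claim}
\|g_j\|_1\ge\kappa2^{-n\sigma},\qquad \int_{I_j}|g_j|\ge\kappa\|g_j\|_1 .
\end{equation}
We first show that the claim implies the proposition for every \(0<\gamma<1/(2\sigma)\).

Fix \(n\). Moving \(\tilde A_j\) toward \(A_j\) along their geodesic, we may assume that \(\|g_j\|_1=w:=\kappa2^{-n\sigma}\) for all \(j\). Select each index independently with probability \(\kappa/4\). Then discard a selected \(j\) if the integral of \(|g_j|\) over the other selected intervals exceeds \(\kappa w/2\). By Markov's inequality, a selected index is discarded with probability at most \(1/2\). So some outcome leaves \(D\ge\kappa2^n/8\) indices, which we label \(1,\ldots,D\). Integrating over their intervals gives
\begin{equation}\label{eq:l1}
\Big\|\sum_{j=1}^Dy_jg_j\Big\|_2\ge\Big\|\sum_{j=1}^Dy_jg_j\Big\|_1\ge\frac{\kappa w}{2}\sum_{j=1}^D|y_j|,\qquad y\in\R^D .
\end{equation}
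Put \(\bar q_n:=(2D)^{-1}\sum_{j\le D}(A_j^{-1}+\tilde A_j^{-1})\), and define \(F_*\in\M\) by \(F_*^{-1}:=\sum_{n\ge1}\bar q_n/(n(n+1))\). The points \(F=\Bary_\theta(G,F_*)\), with \(G\in\M\) and \(0<\theta\le1\), are dense in \(\M\). Fix one of them, and set
\[
\Lambda y:=\frac{\theta}{2Dn(n+1)}\sum_{j=1}^Dy_jg_j,\qquad
\delta_n:=\frac{\theta\kappa^22^{-n\sigma}}{4n(n+1)} .
\]
For \(y\in[-1,1]^D\), the function \(F^{-1}+\Lambda y\) is the quantile function of an element of \(\M\).

Let \(\delta\le\delta_n\). By volume comparison, the set \(\{y:\|\Lambda y\|_2<\delta/2\}\) contains \(32^D\) points whose images under \(\Lambda\) are at least \(\delta/64\) apart. By \eqref{eq:l1}, each of these points has \(\sum_j|y_j|\le D\). Their coordinatewise integer parts therefore take at most \(2^D\binom{3D}{D}\le16^D\) values, so \(2^D\) of the points have the same integer part. Subtracting one of these from all of them gives \(2^D\) vectors in \([-1,1]^D\). They yield \(2^D\) elements of \(B_\M(F,\delta)\) that are at least \(\delta/64\) apart. Hence
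\[
H_\M(F,\delta)\ge\frac{1}{128}\sqrt{\frac{\kappa2^n\log2}{8}}\qquad\text{for all }\delta\le\delta_n .
\]
Choosing \(n\) with \(\delta_{n+1}<\delta\le\delta_n\) proves the first assertion.

If \(d_\W(F,\tilde F)<\delta\), then \(B_\M(F,\delta)\subset B_\M(\tilde F,2\delta)\), and so \(H_\M(F,\delta)\le4H_\M(\tilde F,2\delta)\). Thus, for each integer \(j\ge1\), the closure of the set \(\{F:H_\M(F,\delta)\le j\delta^{-\gamma}\text{ for all }\delta\le1/j\}\) misses the dense set found above. This proves the second assertion.

We prove the claim in three steps.

\medskip
\noindent\emph{Step 1: removing atoms and gaps.}
Take distinct \(F_0,F_1\in\M\), with quantile functions \(q_0,q_1\). After exchanging them if necessary, the open set \(\{u:F_1(u)<F_0(u-)\}\) is nonempty. Let \(J=(u_-,u_+)\) be one of its components, and put
\[
t_-:=F_1(u_-),\qquad t_+:=F_0(u_+-),\qquad J':=(t_-,t_+).
\]
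The endpoints of \(J\) lie outside the open set, and \(F_1\le F_0\) on \(J\). Therefore \(F_i(u_\pm-)\le t_\pm\le F_i(u_\pm)\) for \(i=0,1\). It follows that \(q_i\le u_-\) on \((0,t_-)\) and \(q_i\ge u_+\) on \((t_+,1)\). On \(J'\) we have \(u_-\le q_0<u_+\) and \(u_-<q_1\le u_+\). We also have \(q_0<q_1\) there, since otherwise \(u=q_1(t)\) would lie in \(J\) and satisfy \(F_1(u)\ge t\ge F_0(u-)\).

For \(i=0,1\), define
\[
G_i:=\int_0^1\Bary_\lambda(F_0,F_1)\,(i+1)\lambda^i\dd\lambda .
\]
These mixtures belong to \(\M\), because \(\M\) is closed. For \(u\in J\),
\[
G_i(u)=t_-+\int_{J'}r(u,t)^{i+1}\dd t,
\]
where \(r(u,t)\) is \((u-q_0(t))/(q_1(t)-q_0(t))\) truncated to \([0,1]\). Note that \(0<r(u,t)<1\) for \(t\) in the nonempty interval \((F_1(u),F_0(u-))\). Hence \(G_0\) and \(G_1\) are increasing homeomorphisms from \(J\) onto \(J'\), and \(G_1<G_0\) on \(J\).

Let \(\G\) be the set of all elements of \(\M\) that map \(J\) homeomorphically onto \(J'\). On \(J'\), their quantile functions are their ordinary inverses. The set \(\G\) is doubly convex.

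\medskip
\noindent\emph{Step 2: two compressions of an interval.}
Let \(P:=\Mix_{1/2}(G_0,G_1)\) and \(Q:=\Bary_{1/2}(G_0,G_1)\). Since \(\int_{J'}(G^{-1})^p=\int_Ju^p\dd G(u)\) for \(G\in\G\), we have
\[
\int_{J'}(P^{-1}-Q^{-1})=0,\qquad
\int_{J'}\big((P^{-1})^2-(Q^{-1})^2\big)=\frac14\int_{J'}(G_0^{-1}-G_1^{-1})^2>0 .
\]
So \(P^{-1}-Q^{-1}\) takes both signs on \(J'\). Consequently there are \(a<b\) in \(J'\) such that \(\varphi:=P\circ Q^{-1}\) fixes \(a\) and no point of \((a,b]\). Replacing \(\varphi\) by its inverse if necessary, we have \(\varphi^m(b)\to a\) as \(m\to\infty\), where \(\varphi^m\) is the \(m\)th iterate.

The finite compositions of the maps \(\tilde G\circ G^{-1}\), with \(G,\tilde G\in\G\), form a group \(\Gamma\) of increasing homeomorphisms of \(J'\). As \(\lambda\) varies, \(\Mix_\lambda(G_0,G_1)(P^{-1}(t))\) covers a neighborhood of \(t\). Thus the orbits of \(\Gamma\) are open, and there is only one orbit. Choose \(\tau_1,\tau_2\in\Gamma\) with \(a<\tau_1(a)<\tau_2(a)<b\). For large \(m\), the maps \(\varphi_i:=\tau_i\circ\varphi^m\in\Gamma\) satisfy
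\begin{equation}\label{eq:pingpong}
a<\varphi_1(a)<\varphi_1(b)<\varphi_2(a)<\varphi_2(b)<b .
\end{equation}

\medskip
\noindent\emph{Step 3: realizing the compressions in \(\M\).}
For \(G\in\G\) and \(0<\lambda<1\), the operations \(F\mapsto\Mix_\lambda(G,F)\) and \(F\mapsto\Bary_\lambda(G,F)\) act on graphs in \(J\times J'\) through the respective maps
\begin{equation}\label{eq:planar}
(u,t)\mapsto\big(u,(1-\lambda)G(u)+\lambda t\big),\qquad
(u,t)\mapsto\big((1-\lambda)G^{-1}(t)+\lambda u,t\big).
\end{equation}
Write \(z\prec\tilde z\) if both coordinates of \(z\) are smaller than those of \(\tilde z\). Each map in \eqref{eq:planar} is continuous, preserves \(\prec\), and multiplies areas by \(\lambda\). It carries the region between two graphs onto the region between their images.

A \emph{move} \(T\) is a finite composition of these operations. Let \(\Phi_T\) be the corresponding composition of the maps \eqref{eq:planar}, and let the \emph{weight} \(w_T\) be the product of the \(\lambda\)'s. The \(L^1\) distance between two distribution functions equals that between their quantile functions. Therefore
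\begin{equation}\label{eq:weight}
\|(TG_0)^{-1}-(TG_1)^{-1}\|_1=\|TG_0-TG_1\|_1=w_T\|G_0-G_1\|_1 .
\end{equation}
Let \(\Omega\subset J\times J'\) be the open region between the graphs of \(G_0\) and \(G_1\). If \(R\subset J\times J'\) is a rectangle and \(I\) contains the projection of \(\Phi_T(R)\) on the \(t\)-axis, then
\begin{equation}\label{eq:area}
\int_I\big|(TG_0)^{-1}-(TG_1)^{-1}\big|\ge\area\Phi_T(R\cap\Omega)=w_T\area(R\cap\Omega).
\end{equation}

Write \(\varphi_i\) as a composition of maps \(\tilde G\circ G^{-1}\). For each factor in turn, take the barycenter with \(G\) and then the mixture with \(\tilde G\). At the end, take the barycenter with \(P\). Using the same \(\lambda\) throughout, we obtain a move \(T_i\). Put \(z(t):=(P^{-1}(t),t)\). By \eqref{eq:planar}, \(\Phi_{T_i}(u,t)\to z(\varphi_i(t))\) as \(\lambda\to0\). By \eqref{eq:pingpong}, we can fix \(\lambda>0\) so small that
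\[
z(a)\prec\Phi_{T_1}(z(a))\prec\Phi_{T_1}(z(b))\prec\Phi_{T_2}(z(a))\prec\Phi_{T_2}(z(b))\prec z(b).
\]
Let \(R:=\{z:z(a)\prec z\prec z(b)\}\). Both \(\Phi_{T_1}(R)\) and \(\Phi_{T_2}(R)\) lie in \(R\), and every point of the first precedes every point of the second.

Now let \(T\) range over the \(2^n\) compositions of \(n\) factors from \(\{T_1,T_2\}\). By induction, the sets \(\Phi_T(R)\) are totally ordered by \(\prec\), so their projections on the \(t\)-axis are disjoint intervals. Each weight is at least \(2^{-n\sigma}\), where \(2^{-\sigma}:=\min(w_{T_1},w_{T_2})\). Finally, \(R\cap\Omega\) has positive area, because it is open and contains \(z(t)\) for \(a<t<b\). By \eqref{eq:weight} and \eqref{eq:area}, the pairs \(TG_0,TG_1\) satisfy \eqref{eq:claim} with a constant \(\kappa\) that does not depend on \(n\). The claim follows.
\end{proof}

Exceptional centers can occur. Put \(\mu(F):=12\int_0^1(F^{-1}(t)-t)\dd t\), which is affine under both operations. Let \(\M\) consist of the increasing homeomorphisms \(F\) of \([0,1]\) such that \(F\) and \(F^{-1}\) are \((1+\mu(F))\)-Lipschitz. This class is closed, and it is doubly convex because \(1/(1+\mu)\) is convex in \(\mu\). It contains the distributions with quantile functions \(t+ct(1-t)\), \(0\le c\le1/2\). Within distance \(\delta\) of the uniform distribution, every function \(F^{-1}(t)-t\) is \(12\delta\)-Lipschitz. The logarithm of the covering number in \(H_\M\) is then \(O(1/\epsilon)\), so Condition~\ref{con:A} holds at the uniform distribution.

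\section{Smooth counterexamples}\label{sec:smooth}

We next ask how small \(\gamma\) can be. For \(0<L<1<U\), let \(\W^0_{L,U}\) be the set of \(F\in\W\) that have a density between \(L\) and \(U\) on \([0,1]\). This class is closed and doubly convex. It consists of the atomless members of the second class studied by \citet{ImJeonPark2027}. Define
\[
\beta_*:=\frac{\sqrt U+\sqrt L}{\sqrt U-\sqrt L}>1 .
\]
For \(\cS\subset\W^0_{L,U}\), let \(\langle\cS\rangle\) be the smallest closed doubly convex class containing \(\cS\).

Let \(\beta>1\) and \(k:=\lceil\beta\rceil\). A family of functions on \([0,1]\) is \emph{bounded in \(C^\beta\)} if the derivatives of orders \(0,\ldots,k-1\) are uniformly bounded and the last is uniformly H\"older of order \(\beta-k+1\). The latter requirement is equivalent to a uniform bound \(C|h|^\beta\) on the remainder of the Taylor expansion of degree \(k-1\) with increment \(h\). Such a family has entropy \(O(r^{-1/\beta})\) at radius \(r\) in the supremum norm \citep[Theorem~2.7.1]{vdVW1996}.

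\begin{proposition}\label{prop:upper}
Let \(1<\beta<\beta_*\), and let \(\cS\subset\W^0_{L,U}\) be bounded in \(C^\beta\). Then \(\M=\langle\cS\rangle\) is bounded in \(C^\beta\), and \(\sup_{F\in\M}H_\M(F,\delta)=O(\delta^{-1/(2\beta)})\).
\end{proposition}

\begin{proof}
The second assertion follows from the first, since \(d_\W(F,G)\le\|F-G\|_\infty/L\) on \(\W^0_{L,U}\). Let \(\cS'\) be the set obtained from \(\cS\) by finitely many mixtures and barycenters. Then \(\M\) is the uniform closure of \(\cS'\), so it suffices to bound \(\cS'\) in \(C^\beta\).

We use induction on \(k\). The derivatives of order less than \(k\) are uniformly bounded on \(\cS'\). This follows from the density bounds if \(k=2\), and from the case \(\beta=k-1\) if \(k>2\). We shall find a bound on the Taylor remainder that both operations preserve.

For \(F\in\cS'\) and distinct \(u,u+h\in[0,1]\), put
\[
x_i:=\frac{F^{(i)}(u)}{i!}\quad(1\le i<k),\qquad
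\xi_i:=\frac{1}{h^i}\Big(F(u+h)-F(u)-\sum_{l=1}^{i-1}x_lh^l\Big)\quad(1\le i\le k).
\]
Define \(y_i\) and \(\eta_i\) in the same way for \(F^{-1}\), at the point \(t=F(u)\) with increment \(\tilde h=F(u+h)-F(u)\). A mixture averages the \(x_i\) and \(\xi_i\) at fixed \((u,h)\). A barycenter averages the \(y_i\) and \(\eta_i\) at fixed \((t,\tilde h)\). We have \(y_1=1/x_1\), \(\eta_1=1/\xi_1\), and
\begin{equation}\label{eq:inverse}
y_1^{i+1}x_i=p_i-y_i\quad(2\le i<k),\qquad
y_1\eta_1^i\xi_i=\pi_i-\eta_i\quad(2\le i\le k),
\end{equation}
where \(p_i\) and \(\pi_i\) are fixed polynomials in \(1/y_1\) and \((y_l,\eta_l)_{l<i}\).

The first identity in \eqref{eq:inverse} is the usual formula for the derivatives of an inverse. For the second, let \(c_i(f)\) and \(r_i(f)\) denote the Taylor coefficients and normalized remainders of \(f\) at \(0\), defined like \(x_i\) and \(\xi_i\). If \(f(0)=g(0)=0\) and \(i\ge2\), multiplying the expansions gives
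\[
r_i(fg)=\sum_{l=1}^{i-2}c_l(f)r_{i-l}(g)+r_{i-1}(f)r_1(g).
\]
Take \(f(\tilde h):=F^{-1}(t+\tilde h)-u\). Then \(r_i(f^l)\) is a polynomial in \((y_j,\eta_j)_{j<i}\) for every power \(l\ge2\). Apply \(r_i\) to the identity \(\tilde h=\sum_{l<i}x_lf^l+\xi_if^i\), whose last term is \(o(|\tilde h|^{i-1})\). The result is
\[
0=x_1\eta_i+\sum_{l=2}^{i-1}x_l\,r_i(f^l)+\xi_i\eta_1^i,
\]
which proves \eqref{eq:inverse}.

Write \(\mathbf x:=(x_i,\xi_i)_{i<k}\) and \(\mathbf y:=(y_i,\eta_i)_{i<k}\). These vectors stay in fixed compact boxes, with \(x_1,\xi_1\in[L,U]\) and \(y_1,\eta_1\in[1/U,1/L]\). By \eqref{eq:inverse}, \(\mathbf x\) is a smooth function of \(\mathbf y\). We claim that there is a \(C^2\) function \(\Psi\), positive and concave on the first box, such that
\[
\tilde\Psi(\mathbf y):=y_1\eta_1^\beta\,\Psi(\mathbf x(\mathbf y))
\]
has a negative definite Hessian on the second box.

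Given the claim, consider the requirement that
\begin{equation}\label{eq:invariant}
|\xi_k|\le C|h|^{\beta-k}\Psi(\mathbf x)\qquad\text{for all }(u,h).
\end{equation}
For large \(C\) it holds on \(\cS\). Mixtures preserve it because \(\Psi\) is concave. By \eqref{eq:inverse} and \(h=\eta_1\tilde h\), it is equivalent to
\[
|\eta_k-\pi_k(\mathbf y)|\le C|\tilde h|^{\beta-k}\tilde\Psi(\mathbf y)\qquad\text{for all }(t,\tilde h).
\]
Since \(|\tilde h|^{\beta-k}\ge1\), the two functions \(C|\tilde h|^{\beta-k}\tilde\Psi\pm\pi_k\) are concave for every \(\tilde h\) once \(C\) is large. So barycenters preserve the requirement too. Thus \eqref{eq:invariant} holds on \(\cS'\), and it is the desired remainder bound.

To prove the claim, let
\[
m(v):=\max\{v(v-1),(\beta+1-v)(\beta-v)\}.
\]
This function is positive, is symmetric about \((\beta+1)/2\), and equals \(v(v-1)\) to the right of that point. Therefore
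\[
\int_{-\infty}^\infty\frac{dv}{m(v)}=2\log\frac{\beta+1}{\beta-1}>\log\frac UL,
\]
where the inequality is equivalent to \(\beta<\beta_*\). By separation of variables, for some \(c>1\) the equation \(v'=-c\,m(v)\) has a solution on the whole interval \([\log L,\log U]\). Put
\[
\psi(x):=\exp\int_{\log L}^{\log x}v(s)\dd s,\qquad \tilde\psi(y):=y^{\beta+1}\psi(1/y).
\]
With \(y=1/x\), and with \(v\) and \(v'\) evaluated at \(\log x\),
\[
\frac{x^2\psi''(x)}{\psi(x)}=v'+v(v-1)<0,\qquad
\frac{y^2\tilde\psi''(y)}{\tilde\psi(y)}=v'+(\beta+1-v)(\beta-v)<0 .
\]
Now define
\[
\Psi(\mathbf x):=\psi(x_1)^{1/(\beta+1)}\psi(\xi_1)^{\beta/(\beta+1)}-\sum_{i=2}^{k-1}\varepsilon_i(x_i^2+\xi_i^2).
\]
The first term contributes \(\tilde\psi(y_1)^{1/(\beta+1)}\tilde\psi(\eta_1)^{\beta/(\beta+1)}\) to \(\tilde\Psi\). A weighted geometric mean is concave and has positive partial derivatives. Hence the first terms of \(\Psi\) and \(\tilde\Psi\) both have negative definite Hessians in their two variables.

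Choose \(\varepsilon_2,\varepsilon_3,\ldots>0\) in turn. The term with index \(i\) introduces the variables \((y_i,\eta_i)\) into \(\tilde\Psi\). By \eqref{eq:inverse}, its Hessian block in these variables is diagonal, with entries at most \(-c'\varepsilon_i\) for some \(c'>0\). Its other Hessian entries are \(O(\varepsilon_i)\). The Schur complement of the old block thus differs from the new block by \(O(\varepsilon_i^2)\). For small \(\varepsilon_i\), the enlarged Hessian is negative definite and \(\Psi\) remains positive. The claim follows.
\end{proof}

The next proposition shows that \(\beta_*\) cannot be increased, and that the entropy bound is close to optimal.

\begin{proposition}\label{prop:lower}
There is a set \(\cS\subset\W^0_{L,U}\) of four distribution functions, infinitely differentiable on \([0,1]\), such that \(\M=\langle\cS\rangle\) is not bounded in \(C^\beta\) for any \(\beta>\beta_*\). For this class, Proposition~\ref{prop:general} holds with every \(0<\gamma<1/(2\beta_*+2)\).
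\end{proposition}

\begin{proof}
Since \(L<1<U\), for small \(r>0\) there are four infinitely differentiable members of \(\W^0_{L,U}\) that agree on \(|u-1/2|\le r\) with
\[
\tfrac12+L(u-\tfrac12)\pm r\qquad\text{and}\qquad\tfrac12+U(u-\tfrac12)\pm r .
\]
Let \(\cS\) consist of these, and call the first two \(G_0\) and \(G_1\). The open region \(\Omega\) between their graphs contains \(z_0:=(1/2,1/2)\). We use moves as in Step~3 above, with \(J=J'=(0,1)\).

For every \(z\) near \(z_0\), mixing gives two elements of \(\M\) whose graphs, in a fixed neighborhood of \(z_0\), are the lines through \(z\) with slopes \(U\) and \(L\). Let \(T_z\) be the barycenter with the first followed by the mixture with the second, both with parameter \(\lambda\). Its weight is \(\lambda^2\). By \eqref{eq:planar}, near \(z_0\) we have \(\Phi_{T_z}(\zeta)=z+A(\zeta-z)\), where
\[
A=\begin{pmatrix}\lambda&(1-\lambda)/U\\ \lambda(1-\lambda)L&\lambda+(1-\lambda)^2L/U\end{pmatrix}.
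\]
The larger eigenvalue \(\rho\) of \(A\) satisfies \(\rho=\lambda+(1-\lambda)\sqrt{\rho L/U}\), and it has an eigenvector \(e\) with positive entries. As \(\lambda\to1\), we get \(\rho\to1\) and \((1-\rho)/(1-\lambda)\to1-\sqrt{L/U}\). For \(\lambda\) near \(1\), define \(\sigma>0\) by \(\lambda^2=\rho^\sigma\). Then
\begin{equation}\label{eq:sigma}
\sigma\to\frac{2}{1-\sqrt{L/U}}=\beta_*+1\qquad\text{as }\lambda\to1 .
\end{equation}

Fix such a \(\lambda\), take \(e\) sufficiently short, and let \(R\) be the open rectangle with corners \(z_0\pm e\). Let \(z=z_0+se\) with \(|s|\le1\). Since \(\Phi_{T_z}\) preserves \(\prec\), its \(m\)th iterate maps \(R\) into the open subrectangle with corners
\[
z_0+\big((1-\rho^m)s\pm\rho^m\big)e .
\]
Varying \(s\) gives \(\lfloor\rho^{-m}\rfloor\) such rectangles with disjoint projections on the \(t\)-axis. The corresponding moves have weight \(\rho^{m\sigma}\). Take the least \(m\) with \(\rho^m\le2^{-n}\). Then \eqref{eq:weight} and \eqref{eq:area} give \eqref{eq:claim} with this \(\sigma\). The second assertion now follows from \eqref{eq:sigma} and the first part of the proof of Proposition~\ref{prop:general}.

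Suppose that \(\M\) is bounded in \(C^\beta\), and let \(\Delta_m:=T_{z_0}^mG_0-T_{z_0}^mG_1\). By \eqref{eq:weight}, \(\|\Delta_m\|_1\le\rho^{m\sigma}\). An area of at least \(\rho^{m\sigma}\area(R\cap\Omega)\) between the two graphs lies in a rectangle of width \(O(\rho^m)\). Hence \(\|\Delta_m\|_\infty\ge c\rho^{m(\sigma-1)}\) for some \(c>0\).

On the other hand, compare \(\Delta_m\) with its Taylor polynomial on an interval of length \(\ell\le1/2\). Equivalence of norms on polynomials of bounded degree gives
\[
\|\Delta_m\|_\infty\le C\big(\ell^{-1}\|\Delta_m\|_1+\ell^\beta\big).
\]
Taking \(\ell=(2C/c)\rho^m\) yields \(\rho^{m(\sigma-1)}=O(\rho^{m\beta})\) as \(m\to\infty\). So \(\beta\le\sigma-1\), and \eqref{eq:sigma} gives \(\beta\le\beta_*\).
\end{proof}

For example, densities between \(1/2\) and \(2\) give \(\beta_*=3\). Repeated averaging then keeps the second derivatives of finitely many smooth distribution functions bounded, but it can make the fourth derivatives arbitrarily large.

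\section{Discussion}\label{sec:discussion}

To have Condition~\ref{con:A} at every center of a nontrivial closed response space, one must give up either mixtures or barycenters. If one of them is kept, the space must be finite-dimensional. Logarithmic relaxations of the condition do not allow both operations either.

\citet{ImJeonPark2025} use the weaker bound \(H_\M(F,\delta)=O(\delta^{\alpha-1})\), and their rates improve with \(\alpha\). On the whole space, the best value valid at all centers is \(\alpha=1/2\) \citep{ImJeon2026}. Since \(\beta_*\to\infty\) as \(U/L\to1\), Proposition~\ref{prop:upper} gives, for each \(\alpha<1\), a nontrivial doubly convex class on which this bound holds uniformly. By Proposition~\ref{prop:general}, no such class works for all \(\alpha<1\). These are limits of the entropy method. They do not affect rates obtained by projection \citep{PetersenMuller2026}.

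Let \(\gamma_*\) be the infimum of those \(\gamma\) such that \(\sup_FH_{\langle\cS\rangle}(F,\delta)=O(\delta^{-\gamma})\) for every finite set \(\cS\) of infinitely differentiable members of \(\W^0_{L,U}\). Section~\ref{sec:smooth} shows that
\[
\frac{1}{2\beta_*+2}\le\gamma_*\le\frac{1}{2\beta_*}.
\]
In particular, \(0<\gamma_*<1/2\), and \(\gamma_*\sim\frac18\log(U/L)\) as \(U/L\to1\). We have not determined the exact value of \(\gamma_*\), nor whether smoothness is preserved at the endpoint \(\beta=\beta_*\).

\end{document}
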